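# Bounded Fractionality of Trader Multiflows in Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz, Grappe and Lacroix proved that the circuit inequalities of a graph form a box-TDI system exactly when the graph is series-parallel. They deduced that trader multiflows are then integer and can be found in polynomial time. We ask how far this extends when bounded denominators are allowed. Let the union of the supply and demand graphs range over a minor-closed class, with integer data. We prove that the trader multiflow problem has optimal solutions with bounded denominators if and only if the class misses a member of each of four explicit families of planar graphs. The same condition governs the classical maximum multiflow problem. When it fails, trader multiflows can need denominators exponential in the number of vertices. In every fixed class where it holds, the integer trader multiflow and minimum box-multicut problems are solvable in polynomial time.

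*Keywords:* box-TDI system, multiflow, fractionality, graph minor

## 1. Introduction

All data in this paper are rational. A number or vector $x$ is *$1/k$-integer* if $kx$ is integer. Call a system $Ax\ge b$, $x\ge \mathbf 0$ *box-$1/k$-TDI* if the dual of
$$\min\{c^\top x: Ax\ge b,\ x\ge \mathbf 0,\ \ell\le x\le u\}$$
has a $1/k$-integer optimal solution whenever $c$ is integer and the optimum is finite. The bounds $\ell,u$ are arbitrary and may be infinite. The case $k=1$ is the box-total dual integrality of Edmonds and Giles [1], see also [2].

The system we study is defined on the edges of a graph:
$$
\text{(Metric)}\quad\begin{cases} x(C\setminus\{e\})-x_e\ge 0 & \text{for each circuit } C \text{ and each } e\in C,\\ x\ge \mathbf 0.\end{cases}
$$
Cornaz, Grappe and Lacroix [3], who call it (Cut cone), showed that it is box-TDI if and only if the graph is series-parallel. The same boundary was later found for the cone of conservative functions [4] and for the flow cone [5]. Following [3], an integer solution of (Metric) between integer bounds $\ell$ and $u$ is a *box-multicut*. The *minimum box-multicut problem* asks for one minimizing $c^\top x$.

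The dual objects are multiflows. A *supply graph* $G=(V,E)$ has *links* with capacities $c$ and costs $u$. A *demand graph* $H=(V,R)$ has *nets* with demands $d$ and profits $\ell$. These data are nonnegative integers, and costs may be infinite. Let $\mathcal P(r)$ be the set of paths of $G$ joining the ends of the net $r$. The *trader multiflow problem* of [3] is
$$
\begin{cases}\max\ \ell^\top z^1-u^\top z^2\\
\sum_{P\in\mathcal P(r)}y_P\ge d_r+z^1_r&\text{for each net } r,\\
\sum_{P\ni e}y_P\le c_e+z^2_e&\text{for each link } e,\\
y,z^1,z^2\ge\mathbf 0.\end{cases}
$$
We let the variables be fractional, and say *integer trader multiflow problem* when they must be integer. Taking $d=\mathbf 0$ and $u=+\infty$ gives the *weighted maximum multiflow problem*. Taking also $\ell=\mathbf 1$ gives the *maximum multiflow problem*.

The denominators needed by multiflows have mostly been studied for a fixed $H$ and an arbitrary $G$. Solving a problem of Karzanov, Hirai [6] determined the demand graphs for which maximum multiflows have bounded denominators. The hypothesis of [3] bears instead on the union $G+H$. If $G+H$ is planar, feasible demands can be routed half-integrally [7], but optimization behaves differently: maximum multiflows need not be half-integer even when $G$ is a tree [8]. To our knowledge, it has not been asked which classes of graphs $G+H$ keep the denominators bounded.

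*Contribution.* We answer this question for all minor-closed classes. Theorem 4 shows that bounded denominators for (Metric), for trader multiflows and for maximum multiflows are equivalent, and that four families of graphs are the only obstructions. For trader multiflows, the denominators are either bounded or exponential (Corollary 5). Theorem 7 extends the polynomial solvability proved in [3] to every minor-closed class with bounded denominators, although the linear programs are no longer integer there.

Three of the four families come from the work of Fiorini, Huynh, Joret and Muller [9] on $\ell_\infty$-dimension. Their fourth family, made of copies of $K_4$ sharing one edge, is harmless here, and double fans take its place. The graph-theoretic part of our proof borrows from their approach and uses the theorem of Huynh, Joret, Micek, Seweryn and Wollan [10] on graphs with no long ladder.

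*Outline.* Section 2 presents the obstructions and proves the characterization. Section 3 treats the integer problems. Both rely on a structural lemma, which is proved in the Appendix.

*Definitions.* Graphs are simple. A link may be parallel to a net, and $G+H$ denotes the underlying simple graph of the union. The incidence vector of a set $S$ is $\chi^S$, and $x(S)=\sum_{e\in S}x_e$. For an edge $e$ of a circuit $C$, the vector $\varphi_{C,e}=\chi^{C\setminus\{e\}}-\chi^{\{e\}}$ is a *flow*. Its *long* edge is $e$, and the other edges of $C$ are *short*. The *ladder* $L_n$ consists of two disjoint paths $a_1\dots a_n$ and $b_1\dots b_n$, its *rails*, and of the *rungs* $a_ib_i$. A *wheel* is a circuit, its *rim*, plus a vertex adjacent to the whole rim. A *2-tree* is built from an edge by repeatedly adding a vertex adjacent to both ends of an edge.

## 2. Bounded fractionality in minor-closed classes

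We first set up the linear programs. We then exhibit four families with large denominators, and prove that there is no other obstruction.

### 2.1. The linear programs

Since (Metric) contains $x\ge\mathbf 0$, we may assume $\ell\ge\mathbf 0$. The dual pair is
$$(P)\qquad\min\{c^\top x: x \text{ satisfies (Metric)},\ \ell\le x\le u\},$$
$$(D)\qquad\max\Big\{\ell^\top z^1-u^\top z^2:\ \sum_{C,e}y_{C,e}\varphi_{C,e}\le c-z^1+z^2,\ \ y,z^1,z^2\ge\mathbf 0\Big\},$$
where $z^2_e=0$ if $u_e=+\infty$. The next lemma is a standard rerouting argument, also used in [3].

**Lemma 1.** *Let $y\ge\mathbf 0$ satisfy $\sum y_{C,e}\varphi_{C,e}\le b$. In polynomial time, one can turn $y$ into another such vector whose flows have $b<0$ on their long edge and $b>0$ on their short edges. Being $1/k$-integer is preserved.*

*Proof.* Consider the edges $e$ one at a time. Suppose that $e$ is long in a used flow $\varphi_{C,e}$ and short in a used flow $\varphi_{C',f}$. In the path $C'\setminus\{f\}$, replace $e$ by $C\setminus\{e\}$, and extract from this walk a path $P$ between the ends of $f$. Then $\chi^P-\chi^{\{f\}}$ is zero or a flow, does not involve $e$, and is at most $\varphi_{C,e}+\varphi_{C',f}$. Subtract the smaller of the two weights from both flows, and give it to this vector.

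The support does not grow, and fewer used flows involve $e$. No edge becomes long or short unless it already was. So after polynomially many steps no edge is both. Finally, discard the flows whose long edge has $b\ge0$. ∎

We will use three reductions, each of which preserves $1/k$-integrality.

**(R1)** The trader multiflow problem is $(D)$ on $G+H$ with $c-d$ in place of $c$, missing entries being $+\infty$ for $u$ and $0$ for $c,d,\ell$. Indeed, a path of $\mathcal P(r)$ gives a flow with long edge $r$, or the zero vector if it is a link parallel to $r$. Conversely, take a solution of $(D)$ and set $z^1=0$ outside $R$. Route as much of each net as possible on its parallel link, and route the rest by Lemma 1.

**(R2)** One may add edges with $c=\ell=0$ and $u=+\infty$. A solution $x$ of $(P)$ extends to them by the shortest path distances, truncated at a large integer. In a solution of $(D)$, we may set $z^1=0$ on the new edges, and Lemma 1 then removes them from all flows.

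**(R3)** A flow whose circuit has a chord is the sum of two flows on shorter circuits, so only chordless circuits matter in $(P)$ and $(D)$. Moreover, $\varphi_{C,e}+\varphi_{C,f}\ge\mathbf 0$ for $e\neq f$. Hence, without changing $z^1$ and $z^2$, a solution of $(D)$ can be made *reduced*: it uses only chordless circuits, and at most one flow on each.

### 2.2. Four obstructions...

Take $n$ copies of $K_4$, and two distinct edges $e_j,f_j$ in the $j$th copy. For each $j<n$, identify $f_j$ with $e_{j+1}$ and delete the resulting edge. We call the result a *chain* of length $n$. The four families are as follows.

- $\mathsf P_n$ is the chain in which $e_j$ and $f_j$ are disjoint for all $j$.
- $\mathsf F_n$ is the chain in which one vertex is an end of all the edges $e_j,f_j$.
- $\mathsf D_n$, the *double fan*, is a path on $n$ vertices plus two vertices adjacent to each other and to the whole path.
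- $\mathsf N_n$, for $n\geq 3$, is the ladder $L_n$ plus the edge $a_1a_n$.

Each graph is a minor of the next one in its family. The graphs $\mathsf P_n$ and $\mathsf F_n$ are those of [9], and $\mathsf N_n$ is a simplified form of theirs.

**Lemma 2.** *Fix one of the four families, and consider the instances for which $G+H$ is a minor of a member of this family.*

*(a) The optimal values of the maximum multiflow instances have unbounded denominators.*

*(b) For each $n\ge1$, some weighted maximum multiflow instance with at most $2n+3$ vertices has an optimal value with denominator $2^n$.*

*Proof.* By duality, the optimal value is the minimum of $c^\top x$ over
$$\{x\in\mathbb R^E_+: x(P)\ge\ell_r \text{ for all } r\in R,\ P\in\mathcal P(r)\}.$$
Suppose that a point $x$ of this polyhedron is determined by the equations of its tight paths. It is then the only minimizer for $c^0=\sum_{P\text{ tight}}\chi^P$. For any link $e$ and a large integer $M$, it remains optimal for $c=Mc^0+\chi^{\{e\}}$. As $(c^0)^\top x$ is an integer, the optimal value has the denominator of $x_e$. So it suffices to find such points. Profits equal 1 except in the last construction.

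*Chains.* Start with a link of length $\lambda_0=1$, declared active, and a parallel net. At step $j$, let $ab$ be the active link, of length $\lambda_{j-1}$. Subdivide it at its midpoint $o$. Add a new vertex $p$, a link $op$ of length $1-\lambda_{j-1}/2$, and the nets $ap$ and $bp$.

If the next active link is always $op$, then $n$ steps give $G+H=\mathsf P_n$, with $\lambda_j=1-\lambda_{j-1}/2$. If it is always $ao$, for the same vertex $a$, they give $\mathsf F_n$, with $\lambda_j=\lambda_{j-1}/2$. In both cases $\lambda_n$ has denominator $2^n$. The graph $G$ is a tree in which the path of each net has length 1. These equations determine all lengths, since at each step the total length of $ab$ and the two new equations determine the lengths of $ao$, $bo$ and $op$.

*Double fans.* Take the links $gv_i$, $hv_i$, $v_iw_i$ for $1\le i\le n$. Take the nets $gh$, $gw_i$ and $w_iv_{i+1}$ for $1\le i\le n$, where $v_{n+1}=h$. Then $G+H\subseteq\mathsf D_{2n}$. Let $\beta_{n+1}=0$ and $\beta_i=(1-\beta_{i+1})/2$, and set
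$$x(hv_i)=x(v_iw_i)=\beta_i,\qquad x(gv_i)=1-\beta_i.$$
Every path from $g$ to $h$ or to $w_i$ has length at least 1. The only path from $w_i$ to $v_{i+1}$ avoiding $g$ has length $2\beta_i+\beta_{i+1}=1$. So $x$ is feasible. The tight paths $gv_ih$ and $gv_iw_i$ force $x$ to have the displayed form, and the nets $w_iv_{i+1}$ force the recursion. The denominator of $\beta_1$ is $2^n$.

*The family $\mathsf N$.* A *strip* consists of two disjoint paths and noncrossing edges between them. Every strip arises from a ladder by contracting rail edges and deleting rungs. Hence a strip plus an edge from the first vertex of one path to the last vertex of either path is a minor of some $\mathsf N_m$; a spare last rung lets this edge change rails.

For (a), take a path of links $q_0\dots q_n$, each of length $1/n$, and pendant links $q_ip_i$ of length $1-1/n$ for $0<i<n$. The nets are $q_0q_n$ and all $p_iq_{i-1}$ and $p_iq_{i+1}$. Their paths are tight, which forces consecutive links of the path to have equal lengths and determines $x$. Without $q_0q_n$, the graph $G+H$ is a strip with paths $q_0p_1q_2p_3\dots$ and $q_1p_2q_3p_4\dots$.

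For (b), let $m=n+1$. The links form two paths $v_0\dots v_m$ and $w_1\dots w_m$, with rungs $v_iw_i$ for $1\le i\le m$. The nets are:

- $v_0w_m$ with profit $2m$, and $v_mw_m$ with profit $m+1$;
- $w_iw_{i+1}$ with profit $2$, and $w_iv_{i+1}$ with profit $i+1$, for $1\le i<m$.

Without $v_0w_m$, the graph $G+H$ is a strip. Let $\pi(v_0)=0$, and let $\pi(v_i)=i-2^{i-m}$ and $\pi(w_i)=2i$ for $i\ge1$. Then $\pi$ increases along both paths. Give each link $st$ the length $|\pi(s)-\pi(t)|$.

For the nets other than $w_iv_{i+1}$, the profit is the difference of $\pi$ between the ends, so their inequalities hold. A path from $w_i$ to $v_{i+1}$ uses some rung $v_jw_j$. If $j>i$, this rung is longer than $i+1$. If $j\le i$, the path has length at least $\pi(w_i)+\pi(v_{i+1})-2\pi(v_i)=i+1$, with equality for $w_iv_iv_{i+1}$. So $x$ is feasible.

Let $\delta\in\mathbb R^E$ sum to zero on every tight path. Then $\delta(w_iw_{i+1})=0$ and $\delta(v_iv_{i+1})=-\delta(v_iw_i)$ for $1\le i<m$. Comparing the tight $v_0w_m$-paths through rungs $i$ and $i+1$ gives $\delta(v_{i+1}w_{i+1})=2\delta(v_iw_i)$. Since $\delta(v_mw_m)=0$, all these values vanish, and then so does $\delta(v_0v_1)$. Thus $x$ is determined, and $x(v_1w_1)=1+2^{-n}$. ∎

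### 2.3. ... and no others

Following Appa and Kotnyek [11], an integer matrix $A$ is *$k$-regular* if each of its nonsingular square submatrices has a $1/k$-integer inverse. An *integer subsystem* of $A$ prescribes integer values for some entries of $Ax$ and some entries of $x$. Then $A$ is $k$-regular if and only if every solvable integer subsystem has a $1/k$-integer solution. For one direction, substitute the prescribed entries of $x$ and take a basic solution. For the other, note that each column of an inverse, padded with zeros, is the unique solution of an integer subsystem. It follows that $k$-regularity is preserved by transposing, taking submatrices, negating rows or columns, and appending unit rows or columns.

We apply this notion to matrices that keep only a few inequalities per circuit. A *splitting* of a graph partitions the edges of each chordless circuit into at most nine parts, each triangle being split into its three edges. Its *matrix* has a row $\chi^{C\setminus S}-\chi^S$ for each chordless circuit $C$ and each part $S$ of $C$. A graph is *$k$-tame* if the matrix of each of its splittings is $k$-regular. The following lemma is proved in the Appendix.

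**Lemma 3.** *For each $n\geq 3$ there are integers $k$ and $w$ such that every graph with none of $\mathsf P_n,\mathsf F_n,\mathsf D_n,\mathsf N_n$ as a minor is a spanning subgraph of a $k$-tame graph $\hat G$ of treewidth at most $w$. For fixed $n$, the graph $\hat G$ and the list of its chordless circuits can be computed in polynomial time.*

**Theorem 4.** *Let $\mathcal G$ be a minor-closed class of graphs. The following statements are equivalent.*

*(i) For some $n$, none of $\mathsf P_n,\mathsf F_n,\mathsf D_n,\mathsf N_n$ belongs to $\mathcal G$.*

*(ii) For some $k$, system (Metric) is box-$1/k$-TDI for every graph of $\mathcal G$.*

*(iii) For some $k$, every trader multiflow instance with $G+H\in\mathcal G$ and a finite optimum has a $1/k$-integer optimal solution.*

*(iv) For some $k$, the feasible region of $(P)$ has $1/k$-integer vertices for every graph of $\mathcal G$ and all integer bounds, upper bounds being possibly infinite.*

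*(v) For some $k$, every maximum multiflow instance with $G+H\in\mathcal G$ has a $1/k$-integer optimal value.*

*Proof.* We show (i) ⇒ (ii) ⇒ (iii) ⇒ (v) ⇒ (i) and (ii) ⇒ (iv) ⇒ (v).

(i) ⇒ (ii): By Lemma 3 and (R2), we may assume that the graph is $k$-tame. Take a reduced optimal solution of $(D)$. Choose a splitting in which, for each used flow $\varphi_{C,e}$, the set $\{e\}$ is a part of $C$. The used flows are then the rows of a $k$-regular matrix $A$. Restrict $(D)$ to these flows, which preserves its optimum. With slack variables, the constraint matrix is a submatrix of $[A^\top\ \ I\ \ {-I}\ \ I]$, so it is $k$-regular. As $c$ is integer, a basic optimal solution is $1/k$-integer.

(ii) ⇒ (iii): This is (R1).

(iii) ⇒ (v): The maximum multiflow problem is a special case of the trader multiflow problem.

(v) ⇒ (i): If (i) fails, then $\mathcal G$ contains one of the four families entirely, and Lemma 2(a) contradicts (v).

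(ii) ⇒ (iv): For integer bounds and every integer $c$, the optimum of $(P)$ is $1/k$-integer when finite. A rational polyhedron over which all finite optima of integer objectives are integers is an integer polyhedron [1], [2, Section 22.1]. Apply this to the feasible region scaled by $k$.

(iv) ⇒ (v): By (R1) and duality, the maximum multiflow value is the optimum of a program $(P)$ with integer data. This optimum is attained at a vertex. ∎

Together with Lemma 2(b), this rules out any intermediate rate of growth.

**Corollary 5.** *If a minor-closed class $\mathcal G$ fails the conditions of Theorem 4, then for each $n$ some trader multiflow instance with $G+H\in\mathcal G$ and at most $2n+3$ vertices has an optimal value with denominator $2^n$.*

Condition (i) holds for series-parallel graphs. It also holds for graphs without two disjoint circuits, which include the wheels, and for graphs with circuits of bounded length, which include $K_{t,m}$ for fixed $t$.

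## 3. Integer trader multiflows and box-multicuts

The algorithm of [3] rests on the integrality of $(D)$, which is lost beyond series-parallel graphs. We replace it by a proximity bound, followed by dynamic programming.

### 3.1. Proximity

The following is the argument of Cook, Gerards, Schrijver and Tardos [12], with $k$-regularity in place of bounded subdeterminants.

**Lemma 6.** *Let $A$ be $k$-regular with $N$ columns, and let $x^*$ minimize a linear function over $\{x:Ax\ge b,\ \ell\le x\le u\}$. If this polyhedron has an integer point, then some optimal integer point $\bar x$ satisfies $\|\bar x-x^*\|_\infty\le kN$.*

*Proof.* Let $x'$ be an optimal integer point. Consider the pointed cone of vectors $g$ such that each entry of $(g,Ag)$ is zero or has the sign of the corresponding entry of $(x'-x^*,A(x'-x^*))$. An extreme ray, scaled so that its largest entry in absolute value is $\pm1$, is the unique solution of an integer subsystem. So the cone is generated by integer vectors with entries in $[-k,k]$.

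Write $x'-x^*=\sum_{i=1}^N\lambda_ig_i$ with such vectors and $\lambda\ge\mathbf 0$, and let $g=\sum\lfloor\lambda_i\rfloor g_i$. By the sign conditions, $x^*+g$ and $x'-g$ are feasible. The optimality of $x^*$ shows that $g$ has nonnegative cost. Hence $\bar x=x'-g$ is as required. ∎

### 3.2. Polynomial solvability

**Theorem 7.** *Fix a minor-closed class $\mathcal G$ satisfying the conditions of Theorem 4. The minimum box-multicut problem in graphs of $\mathcal G$, and the integer trader multiflow problem with $G+H\in\mathcal G$, are solvable in polynomial time, the data being encoded in binary.*

*Proof.* By (R1) and (R2), it suffices to solve $(P)$ and $(D)$ in integers on the graph $\hat G$ of Lemma 3. We treat its components separately. By (R3), both linear programs have polynomial size. If the linear program has no finite optimum, the integer problem is infeasible or unbounded, and a run with the zero objective tells which. So assume a finite optimum.

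Compute a tree-decomposition of $\hat G$ of width at most $w$ [13]. Let $\tilde G$ be the chordal graph obtained by making each bag a clique, the new edges being treated as in (R2).

*Box-multicuts.* Compute an optimal solution $x^*$ of $(P)$, and suppose that $x'$ is an optimal integer solution. The inequalities of a circuit say that no edge carries more than half of its length. Starting from single edges, merge the two shortest parts as long as there are at least four. This gives at most three parts, none carrying more than half of the length. Do this on each chordless circuit for $x^*$ and for $x'$, and take the common refinement.

We obtain a splitting whose matrix $A$ satisfies $Ax^*\ge\mathbf 0$ and $Ax'\ge\mathbf 0$. Moreover, $Ax\ge\mathbf 0$ and $x\ge\mathbf 0$ imply (Metric). By Lemma 6, some optimal box-multicut is within $k|V|^2$ of $x^*$ in each coordinate. The extensions of these two vectors to $\tilde G$ by shortest path distances differ by at most $k|V|^3$.

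Thus each edge of $\tilde G$ has polynomially many candidate values, known from $x^*$. The constraints are the bounds and the inequalities of the triangles, and each triangle lies in a bag. Dynamic programming over the values of the edges in each bag finds an optimum, or shows that there is no solution.

*Trader multiflows.* Compute a reduced optimal solution of $(D)$, and compare it with a reduced optimal integer solution, if one exists. Together they use at most two flows on each chordless circuit, so all their flows are rows of the matrix of one splitting. Apply Lemma 6 to $(D)$ restricted to these flows. It shows that some optimal integer solution is within polynomial distance of the computed one.

By (R3), each flow on a chordless circuit of $\hat G$ is a sum of at most $|V|$ flows on triangles of $\tilde G$. Fix such sums and substitute them in both solutions. The distance remains polynomial. Hence we may solve $(D)$ on $\tilde G$ using only flows on triangles, each with a known interval of polynomially many candidate weights.

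Assign each triangle to a bag containing it, and process the decomposition from the leaves. For each edge of the current bag, record the corresponding coordinate of $\sum y_{C,e}\varphi_{C,e}$ over the triangles already processed. There are polynomially many such records. When an edge $e$ leaves the decomposition with final value $\lambda$, the best choice is $z^1_e=\max(c_e-\lambda,0)$ and $z^2_e=\max(\lambda-c_e,0)$, because $0\le\ell_e\le u_e$. This dynamic program solves the integer problem, and Lemma 1 recovers the multiflow. ∎

The degree of the polynomial depends on $\mathcal G$, and we have not tried to optimize $k$. The converse of Theorem 7 is left open: are these integer problems NP-hard in every minor-closed class that contains one of the four families?

## Appendix A.

We prove Lemma 3 by building $\hat G$ from small cliques, 2-trees and wheels in a bounded number of rounds.

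### A.1. Gluing

Case (a) of the next lemma is in the spirit of the finiteness results for two-stage integer programs [14].

**Lemma 8.** *Let $A_0,\dots,A_m$ be $k$-regular matrices with column sets $E_0,\dots,E_m$, where the sets $E_i\setminus E_0$ are pairwise disjoint. Let $Q_i=E_i\cap E_0$. Suppose that (a) $|E_0|\le q$, or (b) $|Q_i|\le1$ for all $i\ge1$. Then the matrix formed by all their rows is $k'$-regular, where $k'$ depends only on $k$ and, in case (a), on $q$.*

*Proof.* A solvable integer subsystem is a union of integer subsystems $\Sigma_i$ of the matrices $A_i$. Let $X_i$ be the projection on $\mathbb R^{Q_i}$ of the solution set of $\Sigma_i$. It contains a $1/k$-integer point. A vector $x\in\mathbb R^{E_0}$ extends to a solution of the whole subsystem exactly when $x|_{Q_i}\in X_i$ for all $i\geq 0$. If such an $x$ is $1/k_1$-integer, then scaling by $k_1$ shows that it has a $1/(kk_1)$-integer extension. It remains to find a suitable $k_1$.

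In case (b), each $X_i$ with $i\ge1$ imposes nothing or fixes one coordinate to a $1/k$-integer value. Adding these prescriptions to $\Sigma_0$ shows that $k_1=k^2$ works.

In case (a), let $U_i$ be the linear space parallel to $X_i$. By choosing a largest maximal minor of a basis matrix, we find a basis of $U_i$ which is the identity on some $B\subseteq Q_i$ and has entries in $[-1,1]$. Prescribing a unit vector on $B$ in the homogeneous version of $\Sigma_i$ shows that this basis is $1/k$-integer. So $U_i$ belongs to a finite list depending only on $k$ and $q$. Therefore the conditions on $x$ are equations $\alpha^\top x=\beta$, where $\beta$ is $1/k$-integer and $\alpha$ belongs to a fixed finite set of integer vectors. Cramer's rule provides $k_1$. ∎

Suppose that graphs $G_1,\dots,G_m$, otherwise disjoint, are each glued to $G_0$ along a clique. The chordless circuits of the result are those of the graphs $G_i$. So Lemma 8 preserves tameness, with a new constant, when $G_0$ has bounded size or when all these cliques are edges. Also, a graph whose blocks are $k$-tame is $k$-tame.

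**Lemma 9.** *There is a constant $k_0$ such that all 2-trees and all wheels are $k_0$-tame.*

*Proof.* Take a solvable integer subsystem and double its prescribed values. Two equations of one triangle, say $x_a+x_b-x_c=2\alpha$ and $x_a-x_b+x_c=2\beta$, amount to $x_a=\alpha+\beta$ and $x_b-x_c=\alpha-\beta$. Three equations fix the three variables to integers. So, besides fixing variables to integers, each triangle contributes at most one equation, with coefficients in $\{0,\pm1\}$ and an integer right-hand side.

In a 2-tree, the incidence graph of edges and triangles is a tree. The remaining matrix is thus totally unimodular, and 2-trees are 2-tame.

Now consider a wheel other than $K_4$. Add a variable $\sigma_S$ for each part $S$ of the rim. Let $A_1$ consist of the triangle rows and the rows $x(S)-\sigma_S$. After the above reduction, each column has at most two nonzero entries, equal to $\pm1$. Such matrices are 2-regular [11], so $A_1$ is 4-regular. Let $A_0$ consist of the rim rows, written in the at most nine variables $\sigma_S$. There are finitely many possibilities for $A_0$, so Lemma 8(a) applies with an absolute constant. Prescribing $x(S)-\sigma_S=0$ gives the claim. Finally, any single graph, such as $K_4$, is $k$-tame for some $k$. ∎

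### A.2. Excluding the four families

Fix $n\ge3$, and call a graph *admissible* if it has none of $\mathsf P_n,\mathsf F_n,\mathsf D_n,\mathsf N_n$ as a minor. From now on, *bounded* means bounded in terms of $n$. The reduction to 3-connected graphs and the use of chains, ladders and fans follow the approach of [9]. We prove the statements in the form we need; part (a) below is well known.

**Lemma 10.** *(a) Two distinct edges $e,f$ of a 3-connected graph $J$ are distinct edges of some $K_4$ minor of $J$.*

*(b) A chain of length $3n$ has $\mathsf P_n$ or $\mathsf F_n$ as a minor.*

*Proof.* (a) Let $v$ be an end of $e$ that is not an end of $f$, and let $C$ be a circuit of $J-v$ through $f$. Take three paths from $v$ to $C$, disjoint except at $v$. Cut $C$ into three arcs, each containing the end of one path, so that $f$ joins two different arcs. Add each path minus $v$ to its arc, and grow these sets into a partition of $J-v$ into three connected sets. Contracting them gives the minor.

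(b) Name the ends of $e_1$ as $a_0,b_0$ and the ends of $f_j$ as $a_j,b_j$, so that a common end of $e_j$ and $f_j$ keeps its letter. Each copy has one of three types: $a_{j-1}=a_j$, or $b_{j-1}=b_j$, or neither. Keep $n$ copies of one type. In every other copy, contract $a_{j-1}a_j$ and $b_{j-1}b_j$ when their ends differ, and delete the rest, except for the two end edges of the chain. ∎

**Lemma 11.** *A 3-connected admissible graph $J$ has no $L_m$ minor, where $m=6n(n+1)+1$.*

*Proof.* Otherwise, as ladders have maximum degree three, $J$ contains a subdivision $L$ of $L_m$, with rungs $R_1,\dots,R_m$. A vertex of $L$ has *position* $i$ if it lies on $R_i$, or on a rail strictly between $R_i$ and $R_{i+1}$. An *$L$-path* is a path with its ends in $L$ and with no edge or other vertex in $L$.

The positions $p\le p'$ of the ends of an $L$-path satisfy $p'-p\le n$. If not, at least $n$ rungs have indices strictly between $p$ and $p'$. Contract the vertices of position at most $p$, and those of position at least $p'$, into the two ends of one rail of this subladder. This yields an $\mathsf N_n$ minor.

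Cut $L$ into $3n$ windows, each running from some $R_{i-n-1}$ to $R_{i+n+1}$, so that consecutive windows share a boundary rung. Consider one window, and let $s,t$ be the ends of its middle rung $R_i$. Since $J-\{s,t\}$ is connected, it contains a minimal path $Q$ between the two components of $L-V(R_i)$. Either $Q$ is an $L$-path, or it meets the interior of $R_i$. In both cases, the previous paragraph shows that the ends of $Q$ have positions in $[i-n,i+n]$. So do all the neighbors of any component of $J-V(L)$ that $Q$ meets. The paths $Q$ of different windows are therefore disjoint.

Contract the boundary rungs to edges $e,f$, and the interiors of the other rungs of the window, except $R_i$, into a rail. Then contract each of the four rail portions on either side of $s$ and $t$ to a vertex. We get a circuit $a\,s\,a'\,b'\,t\,b$ with $e=ab$ and $f=a'b'$. By symmetry, $Q$ joins $a$ to some $w\in\{a',b'\}$. Contract $b$ into $t$, and the end of $f$ other than $w$ into its neighbor on the rail. Now $e$ and $f$ lie on the circuit $a\,s\,w\,t$, and neither is $as$.

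If $Q$ avoids $R_i$, then $Q$ and $R_i$ provide the two diagonals of this circuit. Otherwise, contract their interiors to one vertex, which is adjacent to $a,s,w,t$, and contract $as$. Either way we obtain a $K_4$ containing $e$ and $f$. The windows thus yield a chain of length $3n$, contradicting Lemma 10(b). ∎

Call a vertex *inner* if it has exactly three neighbors $x,y,h$, where $x$ and $y$ have degree three and are adjacent to $h$.

**Lemma 12.** *In a 3-connected admissible graph $J$, every path has a bounded number of vertices that are not inner.*

*Proof.* Theorem 1 of [10] states that, for each $m$, there is $t$ such that the vertices of any graph with no $L_m$ minor can be colored with $t$ colors as follows: in every connected subgraph without a cut vertex, some color appears exactly once. By Lemma 11, $J$ has such a coloring with $t$ bounded.

Call a block of a subgraph of $J$ *plain* if it is a single edge between two inner vertices of $J$. Let $s=5n+10$ and $r=s\big(n\binom t2+1\big)$.

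**Claim 13.** *If $X$ is a set of vertices with $1\le|X|\le t$, then a path of $J-X$ has edges in fewer than $r$ non-plain blocks of $J-X$.*

*Proof.* Let the path cross the blocks $B_1,B_2,\dots$ in this order, entering $B_i$ at $v_{i-1}$ and leaving it at $v_i$. Let $Z_i$ be the set of vertices reachable in $J-X$ from $B_i-v_{i-1}$ without using $v_{i-1}$ or an edge of $B_{i+1}$. These sets are connected and disjoint, and consecutive ones are adjacent.

If the claim fails, we can form $n\binom t2+1$ consecutive intervals of indices, each with $s$ non-plain blocks. For an interval $I$, let $Z_I=\bigcup_{i\in I}Z_i$. If each $Z_I$ has two neighbors in $X$, then $n+1$ of these sets are adjacent to the same two vertices. This gives a $\mathsf D_n$ minor, one set being used to make the two vertices adjacent. So there are $I$ and $h\in X$ such that $Z_I$ has no neighbor in $X\setminus\{h\}$.

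Let $i\in I$. A component of $J[Z_i\setminus V(B_i)]$ would be cut off by $h$ and one vertex of $B_i$. Hence $Z_i=V(B_i)\setminus\{v_{i-1}\}$.

Suppose that $B_i$ is not an edge. By 3-connectivity, it has a vertex $z\ne v_{i-1},v_i$ adjacent to $h$. Being 2-connected, $B_i$ has a triangle minor with $v_{i-1},z,v_i$ in different branch sets. To see this, take a circuit through $v_{i-1}$ and $v_i$ and, if it misses $z$, two paths from $z$ to it that share only $z$. Now $n+2$ such blocks would give an $\mathsf F_n$ minor with common vertex $h$, the first and last providing the end edges. So at most $n+1$ blocks of $I$ are not edges.

Finally, suppose that $i-2,\dots,i+2$ lie in $I$ and that their blocks are edges. Then $v_{i-2},\dots,v_{i+1}$ have degree three and are adjacent to $h$, so $B_i$ is plain. Hence $I$ has at most $5(n+1)+4<s$ non-plain blocks, a contradiction. ∎

Let $\mu_0=0$ and $\mu_j=2r\mu_{j-1}+3$. We show by induction on $j$ that, if $|X|\le t-j$ and a block $B$ of $J-X$ uses at most $j$ colors, then each path of $B$ has at most $\mu_j$ vertices that are not inner.

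Let $v$ have a unique color in $B$. Deleting $v$ leaves at most two subpaths. Each is a single vertex, or is covered by the blocks of $B-v$ in which it has edges. These are blocks of $J-(X\cup\{v\})$ with at most $j-1$ colors. Fewer than $r$ of them are non-plain, by Claim 13, and the plain ones have only inner vertices. This completes the induction. Take $X=\emptyset$ and $j=t$ to conclude. ∎

### A.3. Proof of Lemma 3

*Case 1: a 3-connected admissible graph $J$.* Wheels are covered by Lemma 9, so assume that $J$ is not a wheel. Let $v$ be inner, with neighbors $x,y,h$ as in the definition. Then $h$ has degree at least four, as otherwise $J=K_4$ or $\{x,y\}$ cuts off $\{v,h\}$. So $h$ is determined by $v$, and adjacent inner vertices have the same $h$.

Consider a component of the subgraph induced by the inner vertices. It is not a circuit, since $J$ is 3-connected and not a wheel. So it is a path, whose neighbors are $h$ and two vertices $x,y$ adjacent to $h$. None of $x,y,h$ is inner, and $x\ne y$, for otherwise $x$ would be inner. Replace each such path by an edge $xy$, and call the resulting connected graph $J'$. Then $J$ is a spanning subgraph of the graph obtained from $J'$ by gluing wheels along the triangles $xyh$.

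Each path of $J'$ lifts to a path of $J$. By Lemma 12, a depth-first search tree of $J'$ has bounded depth. Every edge of $J'$ joins a vertex to one of its ancestors. Add all missing edges of this kind and glue the wheels, obtaining $\hat J$.

For a vertex $v$ of $J'$, let $K_v$ be the clique formed by $v$ and its ancestors. Working up from the leaves, define $\hat J_v$ by gluing to $K_v$ the graphs $\hat J_{v'}$ of the children $v'$ of $v$, and the wheels whose triangle has $v$ as its deepest vertex. The root gives $\hat J$. The cliques $K_v$ and the number of rounds are bounded. By Lemmas 8(a) and 9, $\hat J$ is tame with a constant depending only on $n$.

*Case 2: a 2-connected admissible graph $G$.* We use Tutte's decomposition [15], computable in linear time [16]. It writes $G$ as a 2-sum, along a tree, of *pieces* that are circuits, 3-connected graphs, or bundles of parallel edges. Adjacent pieces share one virtual edge, and each virtual edge lies in exactly two pieces. The 2-sum of the pieces of any subtree is a minor of $G$.

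No path of the tree contains $3n$ pieces that are 3-connected. Indeed, consider in each piece of such a path its two virtual edges toward its neighbors on the path, choosing the second edge freely at the two ends. Reduce each 3-connected piece to a $K_4$ containing both edges, by Lemma 10(a). Reduce each other piece to these two edges in parallel. We obtain a chain that contradicts Lemma 10(b).

Triangulate each circuit piece, and replace each 3-connected piece $J$ by $\hat J$. Let $\hat G$ be the union of the resulting graphs, with virtual edges kept and parallel edges merged. Root the tree. The *height* of a piece is the largest number of 3-connected pieces on a downward path starting at it. We show, by induction on the height, that the union over a piece and its descendants is tame with a constant depending only on $n$ and the height.

For a 3-connected piece $J$, this union is obtained by gluing unions of smaller height to $\hat J$ along edges. For another piece, take the maximal subtree rooted there that has no 3-connected piece. Its union is a 2-tree. The rest is glued to it along edges, and consists of unions rooted at 3-connected pieces of no greater height. Lemma 8(b) applies in both situations. Since heights are less than $3n$, the graph $\hat G$ is $k$-tame for some $k$ depending only on $n$.

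*General case.* Apply Case 2 to each 2-connected block. The graph $\hat G$ is built from bounded cliques, 2-trees and wheels by gluing along cliques, so its treewidth is bounded. Its chordless circuits are its triangles and the rims of these wheels. All steps of the construction take polynomial time. ∎
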